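\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{L\'evy's Bound for All Gaussian Sequences at High Levels,\\ and Sequential Testing of Signed Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The YEAST sequential test uses the constant boundary suggested by L\'evy's reflection inequality. With returning users and outcomes of both signs, its false detection probability can approach one. We identify a quantity that can replace its terminal variance. Let $G_1,\dots,G_N$ be any centred Gaussian sequence, let $G_0=0$, and let $Q$ be the largest sum of increment variances along a subsequence. We prove that
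\[
\Pr\{\max_nG_n>b\sqrt Q\}\le2(1-\Phi(b))
\]
for all $b$ above a large absolute constant. The bound is sharp, and it is false for every $b\in(0,1)$. At conventional levels it holds with an explicit remainder, which turns 5\% into at most 5.06\%. The two-sided Brownian bound holds at every level. For independent subjects, none of whom dominates, these bounds carry over to YEAST up to a normal approximation error. Outcomes may be signed, dependence within a subject is unrestricted, and the null need only constrain the expected difference at each look.
\end{abstract}

\section{Introduction}

An online experiment that is checked continuously needs a bound on the maximum of a running statistic. The YEAST test of Kurennoy, Dodin, Gurbanov and Peleteiro Ramallo~\cite{yeast} uses the simplest one. A Brownian motion exceeds $b$ terminal standard deviations with probability $2\bar\Phi(b)$, where $\bar\Phi=1-\Phi$. A single variance therefore calibrates the whole procedure.

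Real event streams are not Brownian, because users return and keep their assignment. The guarantee in~\cite{yeast} assumes that the remainder of the running sum has an approximately balanced sign given the past. Its authors show that this can fail with two events per user. For signed metrics, such as profit or revenue net of refunds, the conclusion fails as well (Proposition~\ref{prop:sharp}). This leaves a basic question. Is there one number, equal to the variance in the classical case, that makes the reflection bound valid under arbitrary dependence?

For a centred Gaussian sequence with $G_0=0$, consider the \emph{squared 2-variation}
\begin{equation}\label{eq:QG}
Q(G)=\max_{0=n_0<n_1<\dots<n_k\le N}\ \sum_{j=1}^k\E(G_{n_j}-G_{n_{j-1}})^2 .
\end{equation}
It equals $\var(G_N)$ when the increments are independent, and more generally when $\cov(G_m,G_n-G_m)\ge0$ for all $m<n$. The Sudakov--Fernique inequality bounds the \emph{expected} maximum of $G$ by that of a Brownian motion run for time $Q(G)$. A test needs the same comparison for a \emph{tail probability}. That comparison is false at low levels. We prove it at all sufficiently high levels, with one threshold for all dimensions and covariances.

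Our \textbf{main contributions} are:
\begin{itemize}
\item The sharp bound $\Pr\{\max_nG_n>b\sqrt{Q(G)}\}\le2\bar\Phi(b)$ for every centred Gaussian sequence and every $b\ge b_0$, where $b_0$ is an absolute constant (Theorem~\ref{thm:main}). Necessarily $b_0\ge1$. The value given by our proof is much larger.
\item Bounds for the levels used in practice (Theorem~\ref{thm:all}). Brownian motion is least favourable for every symmetric two-sided boundary. For $b>1/2$ the one-sided bound holds with an explicit remainder of order $\bar\Phi(2b)$.
\item A version of YEAST for signed outcomes and arbitrary within-subject dependence (Theorem~\ref{thm:test}). It assumes conditionally independent subjects and a null on the mean at each look. Its finite-sample bound adds a term that vanishes when no subject dominates.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} describes the test, outlines the argument and states the theorems. Section~\ref{sec:examples} gives numerical values and counterexamples. Sections~\ref{sec:limits} and~\ref{sec:conclusion} cover limitations and conclusions. The proofs are in Appendix~\ref{app:proofs}.

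\section{Related Work}\label{sec:related}

\subsection{Sequential Tests under Dependence}

Always-valid methods rest on martingales~\cite{johari,howard}, and standard group sequential boundaries rest on independent increments~\cite{kim}. Without independent increments, one can integrate the estimated joint normal law of the interim statistics~\cite{slud}. This requires their full covariance matrix. Lindon~\cite{lindon} gives cluster-robust confidence sequences indexed by the number of clusters observed. For delayed outcomes, Lindon and Kallus~\cite{lk} show that the estimation error of the treatment effect is not a martingale, and they analyse the two arms separately.

\subsection{Gaussian Comparison Inequalities}

Slepian's lemma~\cite{slepian} compares one-sided crossing probabilities when the variances agree. The Sudakov--Fernique inequality and its extensions~\cite{lt,vitale} allow unequal variances but compare only convex functionals. Entropy methods~\cite{talagrand} and a recent comparison of quantiles~\cite{mourtada} lose constant factors. Exact tail asymptotics~\cite{piterbarg} concern a fixed process with regular local structure. We know of no earlier proof of the bound $2\bar\Phi(b)$, at any finite positive level, from a condition on increments alone.

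Our starting tool is Royen's differentiation formula for symmetric rectangles~\cite{royen14}. Theorem~\ref{thm:all}(a) is obtained by his method, and its equal-variance case follows from~\cite[Theorem~4]{royen15}. To reach one-sided events we rotate two independent copies, a device used for Gaussian correlation by Nakamura and Tsuji~\cite{nt} and Milman~\cite{milman}. The rotation leaves an error term. The main new step is to outweigh this term uniformly over all covariances.

\subsection{Nonnegative Outcomes}

For nonnegative outcomes under the strong null of~\cite{yeast}, increments are nonnegatively correlated with the past. Slepian's lemma then applies to the Gaussian limit. A comparison of this kind appears in the analysis of insertion-only data streams~\cite{braverman}. Bednorz and Martynek~\cite{bm} prove a L\'evy-type inequality, with non-sharp constants, for random signs with nondecreasing weights. Refunds destroy the monotonicity on which these arguments depend.

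\section{YEAST for Signed Metrics}\label{sec:method}

\subsection{Problem Setup and Notation}

The data are inspected at looks $n=1,\dots,N$, which may be events or calendar times. No bound below depends on $N$. There are finitely many subjects $u$. Let $X_{u,n}$ be the total outcome of subject $u$ up to look $n$, multiplied by $+1$ in control and by $-1$ in treatment. We set $X_{u,0}=0$ and monitor $S_n=\sum_uX_{u,n}$.

Define
\begin{equation}\label{eq:Qn}
Q_{u,0}=0,\qquad Q_{u,n}=\max_{0\le m<n}\{Q_{u,m}+(X_{u,n}-X_{u,m})^2\},\qquad Q_n=\sum_uQ_{u,n}.
\end{equation}
Thus $Q_{u,n}$ is the largest sum of squared block totals over all ways of cutting the subject's history into consecutive blocks. If all outcomes are nonnegative, then $Q_n=\sum_uX_{u,n}^2$, the uncentred cluster-robust variance.

Throughout, $B$ is a standard Brownian motion and $\phi$ is the standard normal density. We write
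\[
\Psi(b)=\Pr\{\max_{t\le1}|B_t|>b\}\le4\bar\Phi(b),\qquad r(b)=\frac{8e\,b\,\phi(2b)}{4b^2-1}\quad(b>1/2).
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Assumptions and the Null Hypothesis}

\noindent\textbf{Assumption 1 (Independent Subjects)} \textit{The paths $(X_{u,n})_{n\le N}$ of different subjects are independent conditionally on a $\sigma$-field $\mathcal H$.}

\medskip\noindent\textbf{Assumption 2 (No Dominant Subject)} \textit{For a budget $V>0$ fixed in advance and some $\eta>0$, almost surely $Q_{u,N}\le\eta V$ for all $u$.}

\medskip\noindent The one-sided and two-sided nulls are
\[
\mathrm H_0^{\le}:\ \E[S_n\mid\mathcal H]\le0\ \text{ for all }n,\qquad
\mathrm H_0^{=}:\ \E[S_n\mid\mathcal H]=0\ \text{ for all }n.
\]

In~\cite{yeast}, the assignments are independent and fair, and the strong null makes them independent of the event stream. Conditioning on that stream gives Assumption~1 and $\mathrm H_0^=$, even if outcomes are dependent across subjects. With calendar-time looks and independently sampled subjects, $\mathcal H$ can be trivial. The treatment may then change order frequencies, order values and their variability, provided that the expected difference stays zero.

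\subsection{Proposed Sequential Testing Method}

Fix $V$ and a critical value $b$. At each look, update $S_n$ and $Q_n$. If $Q_n>V$, stop monitoring. Otherwise flag significance if $S_n>b\sqrt V$, or if $|S_n|>b\sqrt V$ for a two-sided test. The nominal critical values are those of YEAST, namely $z_{1-\alpha/2}$ and $z_{1-\alpha/4}$.

\subsubsection{Informal Derivation}

After normal approximation and a change of time, we have a Gaussian process on $[0,1]$ with $\E(G_t-G_s)^2\le|t-s|$. Let $\Delta_t=t-\var(G_t)$ be its variance deficit. When $\Delta=0$, Slepian's lemma gives the result. In general we move the covariance of $G$ towards that of $B$.

Royen's formula shows that this move can only increase two-sided crossing probabilities. The same holds for one-sided crossings if we also lower the boundary by $\eps\Delta_t$, where $\eps$ is exponentially small in $b^2$. This loss has to be recovered however small or irregular $\Delta$ is.

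Near the Brownian end of the move, we condition on a noisy observation of the terminal value. The conditioning creates slack in Royen's condition. Integration by parts in the observation converts the slack into permission to \emph{raise} the boundary by a fixed multiple of $\Delta_t$ whenever the observation is moderately large. Paths near the boundary typically produce such observations. For Brownian motion, the gain and the loss are controlled by the same weighted integral of $\Delta$, and the gain is the larger one when $b$ is large.

\subsubsection{Setting the Input Parameter}

The budget $V$ replaces both the event cap and the variance estimate of YEAST. One can compute~\eqref{eq:Qn} on a pre-experiment period of the intended length. A poor forecast changes the duration and power of the test. It affects the error bound only through $\eta$.

\subsubsection{Formal Statements}

In the first two theorems, $(G_1,\dots,G_N)$ is any centred Gaussian vector, possibly degenerate, and $G_0=0$.

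\begin{theorem}[L\'evy's Bound at High Levels]\label{thm:main}
There is an absolute constant $b_0$ such that, whenever $Q(G)\le V$ and $b\ge b_0$,
\begin{equation}\label{eq:main}
\Pr\{\max_nG_n>b\sqrt V\}\le2\bar\Phi(b).
\end{equation}
\end{theorem}

By passing to finite subsets, Theorem~\ref{thm:main} applies to every separable centred Gaussian process on $[0,V]$ with $G_0=0$ and $\E(G_t-G_s)^2\le|t-s|$.

Call $0=v_0\le v_1\le\dots\le v_N$ a \emph{clock} for $G$ if $\E(G_n-G_m)^2\le v_n-v_m$ for all $m<n$. The choice $v_n=Q(G_1,\dots,G_n)$ is always a clock.

\begin{theorem}[Bounds at Lower Levels]\label{thm:all}
\textup{(a)} For every clock $v$ and all $\beta_1,\dots,\beta_N\ge0$,
\[
\Pr\{|G_n|>\beta_n\text{ for some }n\}\le\Pr\{|B_{v_n}|>\beta_n\text{ for some }n\}.
\]
In particular, if $Q(G)\le V$, then $\Pr\{\max_n|G_n|>b\sqrt V\}\le\Psi(b)$ for all $b>0$.

\textup{(b)} If $Q(G)\le V$ and $b>1/2$, then $\Pr\{\max_nG_n>b\sqrt V\}\le2\bar\Phi(b)+r(b)$.
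\end{theorem}

\begin{theorem}[False Detection Control]\label{thm:test}
Suppose Assumptions~1--2 hold and $b\ge1$.

\textup{(a)} Under $\mathrm H_0^\le$, the one-sided test flags significance with probability at most
\[
2\bar\Phi(b)+r(b)+C\eta^{1/10}.
\]
The term $r(b)$ can be omitted if $b\ge b_0+1$.

\textup{(b)} Under $\mathrm H_0^=$, the two-sided test flags significance with probability at most $\Psi(b)+C\eta^{1/10}$.
\end{theorem}

\begin{corollary}[Stopping on Either Side]\label{cor:stop}
Suppose Assumption~2 and the assignment model and strong null of~\cite{yeast} hold. Let the one-sided test also stop, without flagging, when $S_n<-b\sqrt V$. Then for every $b\ge1$ its false detection probability is at most $2\bar\Phi(b)+C\eta^{1/10}$.
\end{corollary}

\section{Numerical Values and Sharpness}\label{sec:examples}

\subsection{Conventional Levels}

Table~\ref{tbl} evaluates Theorem~\ref{thm:all}(b). Replacing the critical value $1.96$ by $1.97$ brings the bound below 5\%.

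\begin{table}[ht]
\caption{One-sided Gaussian bounds at the YEAST critical values, rounded up.}\label{tbl}
\centering
\begin{tabular}{lllll}
\toprule
nominal level $\alpha$ & 0.10 & 0.05 & 0.025 & 0.01\\
$\alpha+r(z_{1-\alpha/2})$ & 0.107 & 0.0506 & 0.02505 & 0.010002\\
\bottomrule
\end{tabular}
\end{table}

To see the cost of refunds, suppose that $m$ customers each place one order of value one and a fraction $f$ are later refunded. Then $Q_N=(1+f)m$. The terminal variance is $(1-f)m$. Replacing every outcome by its absolute value would give the variance $(1+3f)m$.

\subsection{What Cannot Be Improved}

\begin{proposition}[Sharpness]\label{prop:sharp}
\textup{(a)} The right-hand side of~\eqref{eq:main} cannot be decreased at any $b>0$.

\textup{(b)} For every $b\in(0,1)$, some centred Gaussian vector with $Q(G)\le V$ violates~\eqref{eq:main}.

\textup{(c)} For every $b>0$, the false detection probability of the boundary $b\sqrt{\var(S_N)}$ can be arbitrarily close to one under the strong null. This occurs with outcomes $\pm1$, at most two events per subject, an asymptotically normal $S_N$, and $\var(S_n)\le\var(S_N)$ for all $n$.
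\end{proposition}

\section{Limitations}\label{sec:limits}

We have not computed $b_0$, and the value our proof yields lies far beyond practical critical values. At those values the guarantee comes from Theorem~\ref{thm:all}. We do not know whether $b_0=1$ works.

The term $C\eta^{1/10}$ shows that the approximation is uniform over streams and numbers of looks. It is too crude to certify a given sample size. We report no experiments on data.

The bounds are sharp for the worst stream with a given budget. They can be very conservative when subject totals oscillate many times. Finally, the null must hold at every look, so a treatment that merely shifts purchases in time can be flagged.

\section{Conclusion}\label{sec:conclusion}

At high levels, L\'evy's bound holds with its exact constant for every centred Gaussian sequence, once the variance is replaced by the squared 2-variation. At conventional levels it holds with a small explicit remainder. Up to normal approximation and this remainder, YEAST can keep its constant boundary and its critical values for signed metrics with returning users.

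\appendix
\section{Proofs and Auxiliary Statements}\label{app:proofs}

Inequalities, squares and absolute values of vectors are taken coordinatewise. Scalars added to vectors are added to every coordinate. We write $\preceq$ for the positive semidefinite order and $\Sigma_J$ for a principal submatrix.

For positive definite $\Sigma$ and $\xi\sim\mathcal N(0,\Sigma)$, put
\[
F=F_\Sigma(\beta)=\Pr\{\xi\le\beta\},\qquad p=\nabla F\ge0,\qquad \ell=\one^\top p/F .
\]
The function $F$ is smooth and log-concave in $\beta$, and its first two derivatives are bounded, locally uniformly in $\Sigma$. Its derivative with respect to $\Sigma$ in a symmetric direction $H$ is $\frac12\tr(H\nabla^2F)$. Log-concavity and $F\le1$ give
\begin{equation}\label{eq:hazard}
\ell\le-y^{-1}\log F_\Sigma(\beta-y)\qquad(y>0).
\end{equation}

\subsection{Two Comparison Lemmas}

\begin{lemma}\label{lem:royen}
Let $\Sigma$ be positive definite. Let $H$ be symmetric, with $\tr(\Sigma_J^{-1}H_J)\ge0$ for all nonempty $J$. Then for every $\beta$:
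\begin{enumerate}
\item[(i)] the derivative of $\Pr\{|\xi|\le\beta\}$ with respect to $\Sigma$ in direction $H$ is nonpositive;
\item[(ii)] $\tr(H\nabla^2F)\le p^\top Hp/F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is Royen's argument~\cite{royen14}. We may assume $\beta>0$, since otherwise the probability vanishes identically. The derivative equals $\E[s(\xi)\one\{|\xi|\le\beta\}]$, where
\[
s(x)=\tfrac12\big(x^\top\Sigma^{-1}H\Sigma^{-1}x-\tr(\Sigma^{-1}H)\big).
\]
For $\psi(w)=\exp(-\sum_i\lambda_iw_i)$ with $\lambda_i\ge0$, we have
\[
\E\psi(\xi^2/2)=\Big(\sum_J\det\Sigma_J\prod_{i\in J}\lambda_i\Big)^{-1/2},
\]
where the empty set contributes one. Let $Y$ be the sum of three independent copies of $\xi^2/2$. Differentiating in direction $H$ gives
\begin{equation}\label{eq:royen}
\E[s(\xi)\psi(\xi^2/2)]=-\frac12\sum_{J\ne\emptyset}\det\Sigma_J\,\tr(\Sigma_J^{-1}H_J)\,\E\big[(-1)^{|J|}\partial_J\psi(Y)\big].
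\end{equation}
Here $\partial_J$ differentiates once in each coordinate of $J$. By linearity, \eqref{eq:royen} holds for $\psi(w)=\prod_if_i(e^{-w_i})$ with polynomials $f_i$. Its right-hand side is nonpositive if every $f_i$ is nonnegative and nondecreasing on $[0,1]$. The Bernstein polynomials of the indicator of $[e^{-\beta_i^2/2},1]$ have both properties. Dominated convergence proves (i).

(ii) Let $\xi'$ be an independent copy of $\xi$, and put $\xi_\pm=(\xi\pm\xi')/\sqrt2$. These are again independent $\mathcal N(0,\Sigma)$ vectors, and
\[
\mathcal A=\{\xi\le\beta,\ \xi'\le\beta\}=\{|\xi_-|\le\sqrt2\beta-\xi_+\}.
\]
Applying (i) conditionally on $\xi_+$ gives $\E[s(\xi_-)\mid\mathcal A]\le0$. Given $\mathcal A$, the second moment matrix of $\xi_-$ is $\Sigma_*=\cov(\xi\mid\xi\le\beta)$. Writing $F$ as the integral of the translated density over $\{x\le0\}$ shows that
\[
\nabla^2\log F=\Sigma^{-1}\Sigma_*\Sigma^{-1}-\Sigma^{-1}.
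\]
Hence $\tr(H\nabla^2\log F)=2\E[s(\xi_-)\mid\mathcal A]\le0$, which is (ii).
\end{proof}

We now fix the setting for Theorems~\ref{thm:main} and~\ref{thm:all}. Rescale so that the clock ends by time one. Coordinates with equal clock values agree almost surely. We can therefore index $G$ by $\{0\}\cup T$, where $T\subset(0,1]$ is finite and may be assumed nonempty.

Extend $G$ to $[0,1]$ by linear interpolation, keeping it constant after $\max T$. The inequality $\E(G_t-G_s)^2\le|t-s|$ persists. This is immediate within a grid cell. For $s<t$ in different cells, it follows from Jensen's inequality on rounding $s$ and $t$ to random endpoints of their cells with means $s$ and $t$. Put
\[
\Delta_s=s-\E G_s^2,\qquad\Delta_{st}=|t-s|-\E(G_t-G_s)^2\ge0.
\]
The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:holder}
0\le\Delta_s\le s,\qquad|\Delta_t-\Delta_s|\le3\sqrt{|t-s|}.
\end{equation}

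In matrix expressions, $\Delta$ is the vector $(\Delta_s)_{s\in T}$. On $T$ define $h_s=s$, $K_{st}=\min(s,t)$ and $D=K-\cov(G)$. Since $2D_{st}=\Delta_s+\Delta_t-\Delta_{st}$ and $p\ge0$,
\begin{equation}\label{eq:loss}
p^\top Dp/F\le\ell\,p^\top\Delta .
\end{equation}
We use the matrices
\[
\Sigma(\rho,\theta)=K-\rho hh^\top-\theta D,
\]
where either $\rho=0$ and $0\le\theta<1$, or $\rho=\frac14$ and $0\le\theta\le\frac14$. As $D\preceq K$ and $hh^\top\preceq K$, we have $\Sigma(\rho,\theta)\succeq(1-\rho-\theta)K$. Each of these matrices is thus positive definite. Each is the covariance of a vector whose increments, including those from time zero, have variance at most $|t-s|$.

\begin{lemma}\label{lem:trace}
Let $\Sigma=\Sigma(\rho,\theta)$ and $\emptyset\ne J\subset T$. Then $\tr(\Sigma_J^{-1}D_J)\ge0$. If $\rho=\frac14$, then moreover
\begin{equation}\label{eq:slack}
h_J^\top\Sigma_J^{-1}\Delta_J\le4\tr(\Sigma_J^{-1}D_J).
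\end{equation}
\end{lemma}

\begin{proof}
Restrict all vectors and matrices to $J=\{t_1<\dots<t_k\}$ and drop the subscript. Let $e_1,\dots,e_k$ be the coordinate vectors, and put $t_0=0$, $e_0=0$ and $d_j=e_j-e_{j-1}$. Then
\[
K^{-1}=\sum_j\frac{d_jd_j^\top}{t_j-t_{j-1}},\qquad K^{-1}h=e_k.
\]
For $P=(K-\rho hh^\top)^{-1}$, the Sherman--Morrison formula gives
\[
P=K^{-1}+\frac{\rho\,e_ke_k^\top}{1-\rho t_k},\qquad Ph=\frac{e_k}{1-\rho t_k}.
\]
Consequently
\begin{equation}\label{eq:first}
\tr(PD)=\sum_j\frac{\Delta_{t_{j-1}t_j}}{t_j-t_{j-1}}+\rho\,h^\top P\Delta\ \ge\ \rho\,h^\top P\Delta\ \ge\ 0.
\end{equation}
Let $R$ be the Hilbert--Schmidt norm of $P^{1/2}D\Sigma^{-1/2}$. The identity $\Sigma^{-1}=P+\theta PD\Sigma^{-1}$ yields
\begin{equation}\label{eq:second}
\tr(\Sigma^{-1}D)=\tr(PD)+\theta R^2\ge0.
\end{equation}

Now let $\rho=\frac14$. We have $\Delta_{t_j}-\Delta_{t_{j-1}}=d_j^\top D(e_j+e_{j-1})$, and the diagonal entries of $\Sigma$ are at most one. By the Cauchy--Schwarz inequality,
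\[
(\Delta_{t_j}-\Delta_{t_{j-1}})^2\le4\,d_j^\top D\Sigma^{-1}Dd_j.
\]
Using $\Sigma\succeq K/2$ and $K^{-1}\preceq P$, we obtain
\[
\Delta^\top\Sigma^{-1}\Delta\le2\Delta^\top K^{-1}\Delta\le8\tr(K^{-1}D\Sigma^{-1}D)\le8R^2.
\]
Also $h^\top Ph\le4/3$. Together with~\eqref{eq:first}, these bounds give
\[
h^\top\Sigma^{-1}\Delta=h^\top P\Delta+\theta\,h^\top PD\Sigma^{-1}\Delta\le4\tr(PD)+\theta\sqrt{32/3}\,R^2.
\]
Since $\sqrt{32/3}<4$, inequality~\eqref{eq:slack} follows from~\eqref{eq:second}.
\end{proof}

\subsection{Bounds at Lower Levels}

\begin{proof}[Proof of Theorem~\ref{thm:all}.]
(a) By Lemmas~\ref{lem:royen}(i) and~\ref{lem:trace}, the probability of a closed symmetric rectangle under $\Sigma(0,\theta)$ is nondecreasing in $\theta$. The law at $\theta=0$ is Brownian, and it converges weakly to that of $G$ as $\theta\uparrow1$. The portmanteau theorem gives the claim.

(b) Take $V=1$. Let $\mathcal R(G)=\max_{s,t}|G_s-G_t|$, and define $\mathcal R(B)$ likewise on $[0,1]$. A path that crosses both $b$ and $-b$ has range greater than $2b$. Symmetry and (a) therefore give
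\[
2\Pr\{\max G>b\}\le4\bar\Phi(b)+\Pr\{\mathcal R(G)>2b\}.
\]
Fernique's inequality~\cite[Theorem~3.15]{lt} states that, for centred Gaussian vectors, increasing all increment variances cannot decrease the expectation of a nonnegative convex nondecreasing function of the range. Hence $\E(\mathcal R(G)-a)_+\le\E(\mathcal R(B)-a)_+$.

The range of $B$ is the larger of its maximal rise and its maximal fall. By L\'evy's theorem on reflected Brownian motion, each has the law of $\max|B|$. Thus $\Pr\{\mathcal R(B)>x\}\le8\bar\Phi(x)$. With $a=2b-1/(2b)>0$, Markov's inequality and the bound $\bar\Phi(a)\ge a\phi(a)/(1+a^2)$ give
\[
\Pr\{\mathcal R(G)>2b\}\le16b\int_a^\infty\bar\Phi(x)\,dx\le\frac{16b\,\phi(a)}{1+a^2}\le2r(b).\qedhere
\]
\end{proof}

\subsection{Small Perturbations of a Brownian Boundary}

Let $M=\max_{t\le1}B_t$, and let $\phi_s$ be the $\mathcal N(0,s)$ density. The first hitting time of $b$ has density $g(s)=b\phi_s(b)/s$. For a function $\Delta$ satisfying~\eqref{eq:holder}, put
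\[
\mu=\int_0^1\frac{g(s)\Delta_s}{\sqrt{1-s}}\,ds+g(1)\Delta_1^2.
\]
With $\kappa=10^{-3}$, define the gain event
\[
\mathcal G=\{M>b,\ \ B_s\le b+\kappa\Delta_s\text{ for all }s\le1,\ \ B_1\ge b-2\}.
\]
For $a>0$, define the loss event
\[
\mathcal L(a)=\begin{cases}\{M\le b,\ B_s>b-a\Delta_s\text{ for some }s\le1\}&\text{if }a\max\Delta\le b/4,\\ \{M\le b\}&\text{otherwise.}\end{cases}
\]
These events increase with $a$.

\begin{lemma}\label{lem:bm}
For $b\ge8$ and $a>0$,
\[
\Pr(\mathcal G)\ge c\,b^{-2}\mu,\qquad\Pr(\mathcal L(a))\le Ca(1+a)^2e^{4ab}\mu .
\]
\end{lemma}

\begin{proof}
\emph{The gain.} Condition on the first hit of $b$ occurring at a time $s<1$ with $\Delta_s>0$. Put $W_t=B_{s+t}-b$ and $d=\Delta_s^2/36$. By~\eqref{eq:holder}, $\Delta\ge3\sqrt d$ on $[s,s+d]\cap[0,1]$. By scaling, the event
\[
-3\sqrt d\le W_t\le3\kappa\sqrt d\ \text{ for }t\le d,\qquad W_d\le-\sqrt d
\]
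has a fixed positive probability. If $1-s\le d$, it implies $\mathcal G$ almost surely.

Otherwise write $W_d=-x$, with $\sqrt d\le x\le1/2$, and put $t=1-s-d$. The probability that $W$ stays negative for the remaining time $t$ and ends above $-2$ is at least
\[
\int_{x+\sqrt t/2}^{x+\sqrt t}\phi_t(w-x)(1-e^{-2wx/t})\,dw\ge c\min(1,x/\sqrt t).
\]
Hence $\Pr(\mathcal G)\ge c\mu_0$, where $\mu_0=\int_0^1g(s)\min(1,\Delta_s/\sqrt{1-s})\,ds$.

It remains to compare $\mu$ with $\mu_0$. If $1-s\ge\Delta_1^2$, then $\Delta_s\le4\sqrt{1-s}$. If $1-s<\Delta_1^2$, then $\Delta_s\le4\Delta_1$. Since $g$ increases on $(0,1]$, it follows that $\mu\le4\mu_0+9g(1)\Delta_1^2$. For $1-s\le\Delta_1^2/(36b^2)$ we have $\Delta_s\ge\sqrt{1-s}$ and $g(s)\ge g(1)/2$. Thus $g(1)\Delta_1^2\le72b^2\mu_0$, which proves the first bound.

\emph{The loss when $a\max\Delta>b/4$.} Put $x=b/(4a)$ and choose $s$ with $\Delta_s>x$. Then $x<s\le1$. On $[s-x^2/36,s]\subset[x/2,1]$ we have $\Delta\ge x/2$ and $g\ge e^{-b^2/x}=e^{-4ab}$. Since $x\ge1/a$, this gives $72a^3e^{4ab}\mu\ge1$, which suffices.

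\emph{The loss when $a\max\Delta\le b/4$.} Put $y_s=a\Delta_s$ and $L=1+3a$. Let $\sigma$ be the first time at which $B_s=b-y_s$, and put $x=y_\sigma$. On $\mathcal L(a)$, almost surely $\sigma<1$ and $x>0$. Work on the event where these two inequalities hold, and set $d=x^2/(16L^2)$. Let $\mathcal E$ be the event that $M\le b$ and $|B_s-B_\sigma|<x/2$ throughout $[\sigma,\sigma+d]\cap[0,1]$. As $d\le x^2/16$, the strong Markov property and the reflection principle give
\begin{equation}\label{eq:linger}
\Pr(\mathcal E\mid\mathcal F_\sigma)\ge c\min(1,x/\sqrt{1-\sigma})\ge c\Pr\{M\le b\mid\mathcal F_\sigma\},
\end{equation}
where $(\mathcal F_t)$ is the Brownian filtration.

Define $I_s=\one\{M\le b,\ B_s>b-2y_s\}$. On the interval above, $3x/4\le y_s\le5x/4$, so $I_s=1$ there on $\mathcal E$. The interval either has length $d$ or contains time one. Therefore, with $0/0=0$,
\begin{equation}\label{eq:occupation}
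\one_{\mathcal E}\le I_1+25L^2\int_0^1I_s\,y_s^{-2}\,ds.
\end{equation}
For $0\le w\le2y_s\le2as$, the density at $b-w$ of Brownian motion killed at $b$ satisfies
\[
\phi_s(b-w)(1-e^{-2bw/s})\le2g(s)\,w\,e^{2ab}.
\]
From that point, the probability of staying below $b$ until time one is at most $w/\sqrt{1-s}$. Integration over $w$ gives
\[
\E I_s\le Ce^{2ab}g(s)\frac{y_s^3}{\sqrt{1-s}}\quad(s<1),\qquad\E I_1\le Ce^{2ab}g(1)y_1^2.
\]
Combining these estimates with~\eqref{eq:linger} and~\eqref{eq:occupation} completes the proof.
\end{proof}

\subsection{The Sharp One-Sided Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}.]
Take $V=1$, and set $\lambda=1/100$ and $\eps=e^{-b^2/40}$. Every requirement below that $b$ be large is independent of $G$ and $T$.

Theorem~\ref{thm:all}(a) applies to every $\Sigma(\rho,\theta)$. For large $b$, inequality~\eqref{eq:hazard} with $y=1$ therefore gives
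\begin{equation}\label{eq:small}
\ell\le-\log\big(1-4\bar\Phi(b/4-1)\big)\le\eps\qquad\text{whenever }\beta\ge b/4.
\end{equation}
Lemmas~\ref{lem:royen}(ii) and~\ref{lem:trace}, together with~\eqref{eq:loss}, show that for fixed $\beta$
\begin{equation}\label{eq:flow}
\partial_\theta F_{\Sigma(\rho,\theta)}(\beta)=-\tfrac12\tr(D\nabla^2F)\ge-\tfrac12\ell\,p^\top\Delta.
\end{equation}

\emph{Step 1: moving close to Brownian motion.} By~\eqref{eq:small} and~\eqref{eq:flow}, the function
\[
\theta\mapsto F_{\Sigma(0,\theta)}\big(b-(1-\theta)\eps\Delta\big)
\]
has derivative at least $(\eps-\ell/2)p^\top\Delta\ge0$. Let $\theta\uparrow1$ and use the portmanteau theorem. Writing $F^\theta=F_{\Sigma(1/4,\theta)}$, we obtain
\begin{equation}\label{eq:step1}
\Pr\{\max G\le b\}\ge F_{\Sigma(0,\lambda)}(b-\eps\Delta)=\int_{-\infty}^\infty F^\lambda(b-zh/2-\eps\Delta)\,\phi(z)\,dz.
\end{equation}
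The equality holds because $\Sigma(0,\lambda)=\Sigma(\frac14,\lambda)+hh^\top/4$.

Let $Z'$ be standard normal and independent of $B$, and put $Z=(B_1+\sqrt3Z')/2$. Then $Z$ is standard normal and $\cov(Z,B_s)=s/2$. Consequently, for every real $w$,
\begin{equation}\label{eq:cond}
F^0(b-zh/2+w\Delta)\ge\Pr\{B_s\le b+w\Delta_s\text{ for all }s\le1\mid Z=z\}.
\end{equation}
We treat the parts $z\le b$ and $z>b$ of~\eqref{eq:step1} separately.

\emph{Step 2: raising the boundary for $z\le b$.} Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,b/4-1]$, $\chi=1$ on $[b/4,\infty)$ and $\chi'\le2$. Let $\bar\chi=\E[\chi(Z)\mid Z\le b]$, so that $\bar\chi\le\eps$ for large $b$. For $z\le b$ put
\[
q(z)=\frac{\chi(z)-\bar\chi}6,\qquad\omega(z)=\frac1{\phi(z)}\int_z^bq\phi=-\frac1{\phi(z)}\int_{-\infty}^zq\phi.
\]
The function $q$ is nondecreasing, has mean zero given $Z\le b$, and satisfies $|q|\le1/6$. Hence
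\[
0\le\omega(z)\le\frac{\bar\Phi(|z|)}{6\phi(z)}\le\frac{\sqrt{\pi/2}}6<\frac14.
\]
For $0\le\theta\le\lambda$ define
\begin{gather*}
w(\theta,z)=-\eps+(\lambda-\theta)(q(z)-\eps),\qquad\beta(\theta,z)=b-zh/2+w(\theta,z)\Delta,\\
\mathcal I(\theta)=\int_{-\infty}^bF^\theta(\beta(\theta,z))\,\phi(z)\,dz.
\end{gather*}
Since $w\ge-2\eps$, we have $\beta\ge b/4$, and~\eqref{eq:small} applies. Differentiation gives
\[
\mathcal I'(\theta)=\int_{-\infty}^b\Big[-\tfrac12\tr(D\nabla^2F)+(\eps-q)\,p^\top\Delta\Big]\phi\,dz.
\]
Now $q\phi=-(\omega\phi)'$, and $\omega\phi$ vanishes at both endpoints. Moreover,
\[
\partial_z(p^\top\Delta)=\Delta^\top(\nabla^2F)\big(-h/2+(\lambda-\theta)q'\Delta\big).
\]
Integration by parts therefore yields
\[
\mathcal I'(\theta)=\int_{-\infty}^b\Big[-\tfrac12\tr(H\nabla^2F)+\eps\,p^\top\Delta\Big]\phi\,dz,
\]
where
\[
H=D-\tfrac\omega2(h\Delta^\top+\Delta h^\top)+2(\lambda-\theta)\,\omega q'\,\Delta\Delta^\top.
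\]
The last term of $H$ is positive semidefinite. By~\eqref{eq:slack}, for every nonempty $J$,
\[
\tr(\Sigma_J^{-1}H_J)\ge(1-4\omega)\tr(\Sigma_J^{-1}D_J)\ge0.
\]
Thus Lemma~\ref{lem:royen}(ii) applies to $H$. The middle term of $H$ contributes a nonpositive amount to $p^\top Hp$, and $2(\lambda-\theta)\omega q'\le1$. Using~\eqref{eq:loss} and $\Delta\le1$, we get
\[
\tr(H\nabla^2F)\le\frac{p^\top Dp+(p^\top\Delta)^2}F\le2\ell\,p^\top\Delta\le2\eps\,p^\top\Delta.
\]
Hence $\mathcal I'\ge0$, and so $\mathcal I(\lambda)\ge\mathcal I(0)$.

At $\theta=0$ we have $w\ge\chi/600-2\eps$. For large $b$, this is at least $\kappa$ when $z\ge b/4$. Also, $b/4\le Z\le b$ on $\mathcal G\cap\{|Z'|\le1\}$, and $\Pr\{|Z'|\le1\}>1/2$. By~\eqref{eq:cond},
\begin{equation}\label{eq:step2}
\mathcal I(\lambda)\ge\Pr\{M\le b,\ Z\le b\}+\tfrac12\Pr(\mathcal G)-\Pr(\mathcal L(2\eps)).
\end{equation}

\emph{Step 3: the range $z>b$.} Put $a(z)=2\lambda z^2/b$, and first suppose that $a(z)\max\Delta\le b/4$. For $0\le\theta\le\lambda$ use the boundary
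\[
\beta=b-zh/2-\big(\eps+(\lambda-\theta)z^2/b\big)\Delta.
\]
The coefficient in parentheses is at most $a(z)$, so $\beta\ge3b/4-zh/2$.

Let $\Sigma=\Sigma(\frac14,\theta)$ and $\xi\sim\mathcal N(0,\Sigma)$. Translating a symmetric set by a vector $x$ multiplies its probability by at least $\exp(-x^\top\Sigma^{-1}x/2)$, by Jensen's inequality. Since $h^\top\Sigma^{-1}h\le2$, this and Theorem~\ref{thm:all}(a) give
\[
F^\theta(\beta-b/4)\ge\Pr\{|\xi+zh/2|\le b/2\}\ge\tfrac12e^{-z^2/4}.
\]
Inequality~\eqref{eq:hazard} with $y=b/4$ now shows that $\ell\le2z^2/b$. By~\eqref{eq:flow}, the total derivative of $F^\theta(\beta)$ in $\theta$ is at least $(z^2/b-\ell/2)p^\top\Delta\ge0$. With~\eqref{eq:cond}, we conclude that
\[
F^\lambda(b-zh/2-\eps\Delta)\ge\Pr\big(\{M\le b\}\setminus\mathcal L(a(z))\ \big|\ Z=z\big).
\]
This also holds when $a(z)\max\Delta>b/4$, because the right-hand side is then zero.

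On $\{M\le b,\ Z>b\}$ we have $B_1<Z$, and hence $\sqrt3Z'=2Z-B_1>Z$. Since $\mathcal L(a)$ increases with $a$ and $Z'$ is independent of $B$, the part $z>b$ of~\eqref{eq:step1} is at least
\begin{equation}\label{eq:step3}
\Pr\{M\le b,\ Z>b\}-\int_{b/\sqrt3}^\infty\Pr\big(\mathcal L(6\lambda x^2/b)\big)\,\phi(x)\,dx.
\end{equation}

\emph{Step 4: the gain exceeds the losses.} By Lemma~\ref{lem:bm}, for large $b$ the integral in~\eqref{eq:step3} is at most
\[
C\mu\int_{b/\sqrt3}^\infty x^6e^{0.24x^2}\phi(x)\,dx\le C\eps\mu.
\]
The same lemma gives $\Pr(\mathcal L(2\eps))\le C\eps\mu$ and $\Pr(\mathcal G)\ge cb^{-2}\mu$. Substituting~\eqref{eq:step2} and~\eqref{eq:step3} into~\eqref{eq:step1}, we obtain
\[
\Pr\{\max G\le b\}\ge\Pr\{M\le b\}+\big(cb^{-2}-Ce^{-b^2/40}\big)\mu.
\]
The last term is nonnegative once $b$ exceeds an absolute constant. Since $\Pr\{M>b\}=2\bar\Phi(b)$, the theorem follows.
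\end{proof}

\subsection{From Gaussian Sequences to Event Streams}

\begin{proof}[Proof of Theorem~\ref{thm:test}.]
Condition on $\mathcal H$, take $V=1$, and put $\delta=\eta^{1/10}$. By enlarging $C$, we may assume that $\delta$ is below any fixed absolute constant.

\emph{A deterministic horizon.} Put $v_n=\E Q_n$, and let $n_*$ be the last index with $v_n\le1+\delta$. Independence gives $\var(Q_n)\le\eta v_n$. If $n_*<N$, Chebyshev's inequality gives $\Pr\{Q_{n_*+1}\le1\}\le2\eta/\delta^2\le\delta$. As $Q_n$ is nondecreasing, it suffices to bound crossings at looks $n\le n_*$.

Under either null we may replace $S_n$ by $\tilde S_n=S_n-\E S_n$ in the corresponding crossing event. Let $G^{(u)}$ be independent centred Gaussian paths with the covariances of the subject paths, and put $G=\sum_uG^{(u)}$. By~\eqref{eq:Qn}, $(\E Q_{u,n})_n$ is a clock for $G^{(u)}$. Hence $v$ is a clock for $G$.

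\emph{Discretisation.} Group $0,\dots,n_*$ into $k\le3\delta^{-5}$ consecutive blocks according to the value of $\lfloor v_n/\delta^5\rfloor$. Let $n_j$ and $n_j'$ be the first and last indices of block $j$. Put
\[
O=\max_j\max_{n_j\le n\le n_j'}|\tilde S_n-\tilde S_{n_j}|,\qquad R_j=Q_{n_j'}-Q_{n_j}.
\]
Then $\E R_j\le\delta^5$ and $\sum_j\var(R_j)\le\eta v_{n_*}\le2\delta^{10}$, so $\E\max_jR_j\le3\delta^5$.

By Gaussian symmetrisation, $\E O$ is at most $\sqrt{2\pi}$ times the same expectation for $\sum_u\gamma_uX_{u,n}$, with independent standard normal $\gamma_u$. Given the subject paths, this process is Gaussian, with squared 2-variation at most $R_j$ on block $j$. Theorem~\ref{thm:all}(a) and a union bound give
\[
\E O\le C\sqrt{\log(2k)\,\E\max_jR_j}\le C\delta^2.
\]
Thus $\Pr\{O>\delta\}\le C\delta$.

\emph{Normal approximation.} We use Lindeberg replacement with a smoothed maximum, as in~\cite{chatterjee,cck}. With $t=\log(2k)/\delta$, the function $t^{-1}\log\sum_je^{tx_j}$ lies between $\max x$ and $\max x+\delta$. Composing it with a smooth step of width $\delta$ gives a function $f$ such that
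\[
\one\{\max x>b-\delta\}\le f(x)\le\one\{\max x>b-3\delta\},\qquad\sum_{i,j,l}|\partial_{ijl}f|\le C\delta^{-3}\log^2(2k).
\]
The centred path of subject $u$ and the path $G^{(u)}$ both have third moment at most $C\sqrt\eta\,\E Q_{u,n_*}$ in the maximum norm. For the first this follows from $X_{u,n}^2\le Q_{u,n_*}\le\eta$, and for the second from Theorem~\ref{thm:all}(a). Replace the subjects one at a time. The first two Taylor terms cancel, so the total change in $\E f$ is at most $C\delta^{-3}\log^2(2k)\sqrt\eta\le C\delta$.

The one-sided test therefore flags with probability at most
\[
\Pr\{\max_{n\le n_*}G_n>b-3\delta\}+C\delta.
\]
Using the $2k$ coordinates $\pm x_j$ gives the two-sided analogue. Apply Theorem~\ref{thm:all} at $b'=(b-3\delta)/\sqrt{1+\delta}$. For $b\ge1$, each of $\bar\Phi$, $r$ and $\Psi$ changes by at most $C\delta$ between $b'$ and $b$. If $b\ge b_0+1$, then $b'\ge b_0$ for small $\delta$, and Theorem~\ref{thm:main} applies.
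\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stop}.]
Reversing all assignments preserves the law of the data, fixes $Q_n$ and negates $S_n$. The first exit is therefore equally likely to be upward or downward. Apply Theorem~\ref{thm:test}(b) and $\Psi\le4\bar\Phi$.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}.]
(a) Sample a Brownian motion on increasingly fine grids of $[0,V]$.

(b) Fix $t_*\in(b^2,1)$ and $0<d<t_*/2$. Put $k_t=(t-t_*)_+$ and $\zeta=B_1-B_{t_*}$. For $a>0$ consider
\[
G_t=B_t-a\,k_tB_d/d.
\]
Since $k$ is nondecreasing and 1-Lipschitz, $\E(G_t-G_s)^2\le(1+a^2/d)|t-s|$. Conditionally on $B_d$, the added drift is deterministic. The law of $G$ therefore has density
\[
\exp\{-a\zeta B_d/d-a^2(1-t_*)B_d^2/(2d^2)\}
\]
with respect to Wiener measure. For fixed $d$, this density equals $1-a\zeta B_d/d+o(a)$ in $L^1$ as $a\downarrow0$. Hence
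\begin{equation}\label{eq:perturb}
\Pr\Big\{\max_{t\le1}G_t>b\sqrt{1+a^2/d}\Big\}=2\bar\Phi(b)-\frac ad\,\E[\zeta B_d\one\{M>b\}]+o(a).
\end{equation}

We show that the expectation is negative for small $d$. The maximum of $B_t-B_d$ on $[d,1]$ and its location have joint density
\[
f_d(y,s)=\frac{y\,e^{-y^2/(2(s-d))}}{\pi(s-d)^{3/2}(1-s)^{1/2}}\,\one\{y>0\}.
\]
Shifting the path in direction $k$ changes its maximum at rate $k_s$, where $s$ is the location of the maximum. Gaussian integration by parts thus gives
\[
\Gamma_d(x):=\E\big[\zeta\,\one\{\max_{d\le t\le1}B_t>b\}\mid B_d=x\big]=\int_{t_*}^1k_sf_d(b-x,s)\,ds.
\]
These functions are Lipschitz, uniformly in $d$. Crossings before time $d$ have probability exponentially small in $1/d$. As $d\downarrow0$, therefore,
\[
\frac1d\,\E[\zeta B_d\one\{M>b\}]=\E\Gamma_d'(B_d)+o(1)\longrightarrow\int_{t_*}^1k_sf_0(b,s)\Big(\frac bs-\frac1b\Big)ds.
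\]
The limit is negative because $s>b^2$. Fix a small $d$ and then a small $a$, so that~\eqref{eq:perturb} exceeds $2\bar\Phi(b)$. A sufficiently fine finite sample of $G$ violates~\eqref{eq:main} with $V=1+a^2/d$.

(c) We use a signed variant of the block example in~\cite{yeast}. In each of $k$ successive blocks, $m$ new subjects place orders of value one, and then all $m$ are refunded. Finally, $m$ further subjects place orders that are kept. Then $\var(S_n)\le m=\var(S_N)$, and $S_N/\sqrt m$ is asymptotically standard normal as $m\to\infty$. At the midpoints of the $k$ blocks, the values of $S$ are independent sums of $m$ fair signs. The lower limit of the crossing probability is therefore at least $1-\Phi(b)^k$, which tends to one with $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bm} W.~Bednorz and R.~Martynek. A L\'evy--Ottaviani type inequality for the Bernoulli process on an interval. arXiv:1812.05985, 2018.

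\bibitem{braverman} V.~Braverman, S.~R. Chestnut, N.~Ivkin, and D.~P. Woodruff. Beating CountSketch for heavy hitters in insertion streams. In \emph{Proceedings of STOC}, 2016.

\bibitem{chatterjee} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Annals of Probability}, 34:2061--2076, 2006.

\bibitem{cck} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics}, 41:2786--2819, 2013.

\bibitem{howard} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49:1055--1080, 2021.

\bibitem{johari} R.~Johari, P.~Koomen, L.~Pekelis, and D.~Walsh. Always valid inference: Continuous monitoring of A/B tests. \emph{Operations Research}, 70:1806--1821, 2022.

\bibitem{kim} K.~Kim and A.~A. Tsiatis. Independent increments in group sequential tests: a review. \emph{SORT}, 44:223--264, 2020.

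\bibitem{yeast} A.~Kurennoy, M.~Dodin, T.~Gurbanov, and A.~Peleteiro Ramallo. YEAST: Yet another sequential test. arXiv:2406.16523, 2024.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{lindon} M.~Lindon. Anytime-valid inference in linear models with clustered outcomes: Exact multivariate tests and cluster-robust confidence sequences. arXiv:2610.25613, 2026.

\bibitem{lk} M.~Lindon and N.~Kallus. Design-based anytime-valid inference for randomized experiments with delayed outcomes and staggered entry. arXiv:2603.25971, 2026.

\bibitem{milman} E.~Milman. Gaussian correlation via inverse Brascamp--Lieb. arXiv:2501.11018, 2025.

\bibitem{mourtada} J.~Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.

\bibitem{nt} S.~Nakamura and H.~Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.

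\bibitem{piterbarg} V.~I. Piterbarg. \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, 1996.

\bibitem{royen14} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East Journal of Theoretical Statistics}, 48:139--145, 2014.

\bibitem{royen15} T.~Royen. Some probability inequalities for multivariate gamma and normal distributions. arXiv:1507.00528, 2015.

\bibitem{slepian} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41:463--501, 1962.

\bibitem{slud} E.~V. Slud and L.~J. Wei. Two-sample repeated significance tests based on the modified Wilcoxon statistic. \emph{Journal of the American Statistical Association}, 77:862--868, 1982.

\bibitem{talagrand} M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 22:28--76, 1994.

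\bibitem{vitale} R.~A. Vitale. Some comparisons for Gaussian processes. \emph{Proceedings of the American Mathematical Society}, 128:3043--3046, 2000.

\end{thebibliography}
\end{document}
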